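\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\par\noindent{\itshape Proof: }}{\hfill$\blacksquare$\par\smallskip}
\newcommand{\TO}{{\cal T}_O}
\newcommand{\TA}{{\cal T}_A}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\boldsymbol\sigma}

\begin{document}
\title{Online Transmission Time with Energy Harvesting: A Cube-Root Law for Small Initial Surplus and Exact Ratios at Low Spectral Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online minimization of packet transmission time is considered for a Gaussian channel with an unlimited battery and arbitrary energy arrivals. Over all inputs the best competitive ratio is known to be $2$. We determine how far it drops below $2$ in two settings. First, let the initial energy be at least $1+\eps$ times the minimum that the packet requires. As $\eps\to0$, the optimal ratio, deterministic or randomized, is $2-(1+o(1))(24(\sqrt2-1)\eps)^{1/3}$. The lazy algorithm of Vaze gains only $O(\sqrt\eps)$ over $2$, and so is not optimal for small $\eps$. Second, fix the spectral efficiency of the offline optimum at any value up to one nat ($1.44$ bits) per channel use. We find exactly the best ratio on such inputs among algorithms that have a finite competitive ratio on all inputs. It is about $1.75$ at one bit per channel use, and is attained by an on-off algorithm tuned to the given spectral efficiency.
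\end{abstract}

\section{Introduction}
A transmitter that runs on harvested energy has to choose its power before it knows how much more energy will come. Fast transmission costs more energy per bit, and if nothing further arrives the packet may never be delivered. Slow transmission is safe, but the time it takes cannot be recovered when energy turns out to be plentiful. In this paper we study this conflict for a single packet of $B$ bits, a Gaussian channel, and energy arrivals about which nothing is known in advance.

In prior work, Yang and Ulukus \cite{YU} found the offline policy with the least transmission time. Vaze \cite{Vaze} introduced the competitive analysis of the problem. His \emph{lazy} algorithm always transmits as if no more energy will arrive. He showed that it is $2$-competitive when the initial energy suffices for the packet, and removed this assumption by adding a waiting phase, which gives the algorithm GLO. He also proved a lower bound of $1.38$, on inputs whose initial energy is about $3\%$ above the minimum. Zheng, Zhou and Niu \cite{ZZN} later showed that, over all inputs, the ratio $2$ cannot be reduced. The same value is optimal with a harvesting receiver \cite{SNV}, with continuous energy and data arrivals \cite{RMA}, and in acyclic networks \cite{VP}.

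These results do not say what can be achieved with a given initial energy, which is the quantity that the bound $1.38$ estimates. Nor do they say what can be achieved at a given spectral efficiency, or whether the lazy algorithm is optimal in either sense. To the best of our knowledge, no matching bounds were known for either question. We make the questions precise as follows.

\begin{defn}
An input $\sg$ is a sequence of energy arrivals for which the optimal offline algorithm $O$ has a finite transmission time $\TO(\sg)$. The competitive ratio of an online algorithm $A$ on a class of inputs is the supremum of $\mathbb E[\TA(\sg)]/\TO(\sg)$ over that class. The expectation is over the random choices of $A$, if any.
\end{defn}

We measure data in nats and divide data, time and energy by $B\ln2$. The packet then has size $1$, and it can be delivered exactly when more than one unit of energy arrives. An offline time $T$ corresponds to a spectral efficiency of $1/T$ nats per channel use.

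\begin{defn}
Let $r(\eps)$ be the infimum, over all online algorithms, of the competitive ratio on inputs with initial energy $E_0\ge1+\eps$. Let $\tilde r(T)$ be the infimum of the competitive ratio on inputs with $\TO=T$, over the online algorithms whose competitive ratio on all inputs is finite.
\end{defn}

Throughout, $\kappa=\sqrt2-1$. Our results are the following.
\begin{itemize}
\item As $\eps\to0$,
\[
r(\eps)=2-(1+o(1))(24\kappa\eps)^{1/3}.
\]
The lower bound holds for randomized algorithms and the matching algorithm is deterministic (Theorems \ref{thm:lb} and \ref{thm:ub}). In particular, $r(\eps)<2$ for every $\eps>0$.
\item For every $T\ge1$ we have $\tilde r(T)=\Psi(T)/T$, where $\Psi$ is the one-dimensional maximum (\ref{eq:Psi}) (Theorems \ref{thm:lbT} and \ref{thm:ubT}). The matching algorithm depends on $T$. A single algorithm that does not depend on $T$ finishes by $\Psi(\TO)+O(\TO^{-1/3})$ as $\TO\to\infty$ (Corollary \ref{cor:univ}).
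\item The lazy rule is suboptimal in both settings. Its ratio is at least $2-(4+o(1))\sqrt{\kappa\eps}$ in the first, and exceeds $\Psi(T)/T$ in the second.
\end{itemize}
The results carry over to each user of the uncoordinated multiple access model of \cite{Vaze}.

\section{SISO System Model}
We use the single-user model of \cite{Vaze}, with an unlimited battery and piecewise continuous rates. Any bounded interval contains finitely many arrivals. Let $E(t)$ be the energy that arrives in $[0,t]$, and call $\delta(t)=E(t)-1$ the \emph{surplus}. Rate $R$ requires power
\[
f(R)=e^R-1=R+\omega(R),\qquad \omega(R)=e^R-1-R.
\]
By time $t$, a policy has sent the data $b(t)=\int_0^tR$ and incurred the \emph{waste} $w(t)=\int_0^t\omega(R)$. Energy neutrality is the constraint $b(t)+w(t)\le E(t)$. In particular, the total waste is at most the surplus at the time of completion. Measuring energy by its excess over the minimum energy per bit is standard in the wideband regime \cite{Verdu}.

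By convexity, sending data $x$ in time $d$ wastes at least
\[
G(x,d)=d\,\omega(x/d),
\]
with equality only at constant rate. The function $G$ is jointly convex and decreases in $d$. Put $g(d)=G(1,d)$, a decreasing bijection of $(0,\infty)$. Then $G(x,d)=xg(d/x)$ and $\delta(\TO)\ge g(\TO)$. Since $\omega(R)/R^2$ increases from $1/2$,
\begin{equation}\label{eq:G}
\frac{x^2}{2d}\le G(x,d)\le x^2g(d),\qquad g(kd)\le\frac{g(d)}k
\end{equation}
for $x\le1\le k$. From $g(d)=\frac1{2d}+\frac1{6d^2}+O(d^{-3})$ we get
\begin{equation}\label{eq:ginv}
g^{-1}(z)=\frac1{2z}+\frac13+O(z)\qquad(z\to0).
\end{equation}

{\bf The two-rate offline policy:} For $0<s<T$, consider the policy that spends one unit of energy evenly on $[0,s]$ and sends the remaining data evenly on $[s,T]$. Its first rate, the data left at $s$, and its second rate are
\begin{equation}\label{eq:two}
a=\ln(1+1/s),\qquad y=1-sa,\qquad \rho=\frac y{T-s}.
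\end{equation}
The energy it spends after $s$ equals its total waste, namely
\[
\Delta_T(s)=(T-s)f(\rho)\ge g(T).
\]
Let $s_0=s_0(T)=1/f(1/T)$. Then $a\le\rho$ exactly when $s\ge s_0$, and $\Delta_T(s_0)=g(T)$. Also $T-\frac12\le s_0<T$, and $s_0=T-\frac12+O(1/T)$. Define
\begin{equation}\label{eq:Psi}
\Psi(T)=\max_{s_0\le s<T}\left\{s+g^{-1}(\Delta_T(s))\right\}.
\end{equation}
The expression in braces equals $T+s_0$ at $s_0$ and tends to $T$ as $s\to T$. So the maximum exists, and $T+s_0\le\Psi(T)<2T$.

\begin{lemma}\label{lem:exp}
Let $\tau=1/\sqrt8$, $T=s+\tau$ and $L=g^{-1}(\Delta_T(s))$. Then $L\le T$, and $s+L=2T-\kappa+O(1/s)$ as $s\to\infty$. Consequently $\Psi(T)\ge2T-\kappa-O(1/T)$.
\end{lemma}
\begin{pf}
The bound $L\le T$ restates $\Delta_T(s)\ge g(T)$. We have $y=\frac1{2s}-\frac1{3s^2}+O(s^{-3})$ and $\Delta_T(s)=y+\frac{y^2}{2\tau}+O(s^{-3})$. Since $1/(8\tau)=\tau$,
\[
\Delta_T(s)=\frac1{2s}+\frac{\tau-1/3}{s^2}+O(s^{-3}).
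\]
By (\ref{eq:ginv}), $L=s+1-2\tau+O(1/s)$. Hence $s+L=2T+1-4\tau+O(1/s)$, and $4\tau=\sqrt2$. Finally, $s\ge s_0$ for large $T$, as $\tau<1/2$.
\end{pf}

\section{Lower Bounds on the Competitive Ratio}
\subsection{Given initial energy}
Let $\sg_\infty$ be the input with $E_0=1+\eps$ and no further arrival. Its offline time is $T_\eps=g^{-1}(\eps)\sim1/(2\eps)$. The argument of \cite{Vaze} compares $\sg_\infty$ with one input that has a second arrival. We compare it with a whole family of such inputs, one for each arrival time, in the manner of the threat-based analysis of one-way trading \cite{EFKT}.

\begin{thm}\label{thm:lb}
As $\eps\to0$, $r(\eps)\ge2-(1+o(1))(24\kappa\eps)^{1/3}$.
\end{thm}

Fix an algorithm $A$ with finite ratio $r_A$ on inputs with $E_0\ge1+\eps$. Let $\bar R(t)$ be its expected rate on $\sg_\infty$, and let $\bar b(s)=\int_0^s\bar R$. On $\sg_\infty$ the waste is almost surely at most $\eps$, so (\ref{eq:G}) gives
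\begin{equation}\label{eq:bsmall}
b(s)\le\sqrt{2s\eps}\quad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:threat}
If $s$ exceeds an absolute constant and $s\le1/(8\eps)$, then
\[
r_A\ge2-2\bar b(s)-\kappa/s-O(s^{-2}),
\]
where the implied constant is absolute.
\end{lemma}
\begin{pf}
Take $T$ and $L$ as in Lemma \ref{lem:exp}, and let $\Delta=\Delta_T(s)$, which exceeds $\eps$. Add to $\sg_\infty$ an arrival of size $\Delta-\eps$ at time $s$. The two-rate policy is feasible for this input, so $\TO\le T$.

Before $s$, algorithm $A$ acts as on $\sg_\infty$, and by (\ref{eq:bsmall}) it sends at most half of the packet. Put $x=1-\bar b(s)\ge\frac12$ and $d=\mathbb E[\TA]-s$. The waste after $s$ is at most $\Delta$, so Jensen's inequality gives $G(x,d)\le\Delta$. By (\ref{eq:ginv}),
\[
d\ge x\,g^{-1}(\Delta/x)=\frac{x^2}{2\Delta}+\frac x3+O(\Delta)\ge x^2L-O(1/s).
\]
Now use $x^2\ge1-2\bar b(s)$ and Lemma \ref{lem:exp} to obtain $\mathbb E[\TA]\ge(2-2\bar b(s))T-\kappa-O(1/s)$, and divide by $T$.
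\end{pf}

To have ratio $2-\eta$, an algorithm must therefore keep $\bar b(s)$ essentially above the curve $(\eta-\kappa/s)/2$. The cheapest way to do so is to follow the tangent from the origin and then the curve itself. Accordingly, for $\eta>0$ we define
\begin{equation}\label{eq:h}
s_*=\frac{2\kappa}\eta,\quad h(t)=\frac{\kappa}{2\max\{t,s_*\}^2},\quad H(t)=\int_0^th.
\end{equation}
Direct integration gives
\begin{equation}\label{eq:H}
2H(t)+\frac\kappa t\ge\eta,\qquad J:=\int_0^\infty h^2=\frac{\eta^3}{24\kappa},
\end{equation}
where the first relation is an equality for $t\ge s_*$.

\smallskip
\noindent{\itshape Proof of Theorem \ref{thm:lb}: }
Fix $C>0$ and put $\eta=C\eps^{1/3}$. Suppose that, along a sequence $\eps\to0$, there are algorithms with $r_A\le2-\eta$. We show that $C^3\le24\kappa$. Fix $M>2\kappa$ and let $S=M/\eta$.

We first bound the waste that $A$ can afford before $S$. By (\ref{eq:bsmall}), $\bar b(S)=o(1)$. On $\sg_\infty$ we have $\mathbb E[\TA]\le2T_\eps$, so the expected waste after $S$ is at least
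\[
G(1-\bar b(S),2T_\eps)\ge(1-o(1))\eps/2.
\]
The expected waste before $S$ is at least $\frac12\int_0^S\bar R^2$, and the total is at most $\eps$. Hence
\begin{equation}\label{eq:budget}
\int_0^S\bar R^2\le(1+o(1))\eps.
\end{equation}

We next bound the waste that $A$ needs. Lemma \ref{lem:threat} gives $\bar b\ge H-O(\eta^2)$ uniformly on $[s_*,S]$. Since $h$ is constant before $s_*$ and decreasing afterwards, integration by parts yields
\begin{align*}
\int_0^S(\bar R-h)h&=h(S)(\bar b-H)(S)+\int_{s_*}^S(\bar b-H)|h'|\\
&\ge-O(\eta^2)\,h(0)=-O(\eta^4).
\end{align*}
Using $\bar R^2\ge h^2+2h(\bar R-h)$, we get
\[
\int_0^S\bar R^2\ge\eta^3\left(\frac1{24\kappa}-\frac{\kappa^2}{12M^3}\right)-O(\eta^4).
\]
Compare this with (\ref{eq:budget}), let $\eps\to0$, and then let $M\to\infty$.\hfill$\blacksquare$

\begin{cor}
As $\eps\to0$, the competitive ratio of the lazy algorithm on inputs with $E_0\ge1+\eps$ is at least $2-(4+o(1))\sqrt{\kappa\eps}$.
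\end{cor}
\begin{pf}
On $\sg_\infty$ the lazy algorithm has $b(s)=s/T_\eps\sim2\eps s$. Apply Lemma \ref{lem:threat} with $s=\frac12\sqrt{\kappa/\eps}$.
\end{pf}

\subsection{Given spectral efficiency}
\begin{thm}\label{thm:lbT}
For every $T>0$ there is an input with two arrivals and $\TO=T$ with the following property. Every online algorithm that has a finite competitive ratio on all inputs needs time at least $\Psi(T)$ on it, almost surely.
\end{thm}
\begin{pf}
Let $s$ attain the maximum in (\ref{eq:Psi}). Let one unit of energy arrive at time $0$, and let $\Delta=\Delta_T(s)$ arrive at time $s$. A policy that spends $U\le1$ before $s$ sends at most
\[
s\ln\Big(1+\frac Us\Big)+(T-s)\ln\Big(1+\frac{1+\Delta-U}{T-s}\Big)
\]
by time $T$. This function of $U$ is strictly concave, with derivative $e^{-a}-e^{-\rho}\ge0$ at $U=1$. So the two-rate policy is the only one that finishes by $T$, and $\TO=T$.

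Suppose that $A$ sends data before $s$ with positive probability. Then, for some $\xi>0$, it has $w(s)>\xi$ with positive probability. If the second arrival is replaced by $\xi$, then $O$ still finishes, while $A$ never does on that event. This contradicts finiteness of the competitive ratio. So $A$ is silent before $s$, and $\TA\ge s+g^{-1}(\Delta)=\Psi(T)$.
\end{pf}

\begin{rem}
GLO misses this bound for every $T$. Split the second arrival into two halves, at times $s$ and $(s+T)/2$. The two-rate policy is still feasible, so $\TO=T$. GLO starts at $s$, wastes $\Delta$ in total, and uses two different rates. By strict convexity it finishes later than $s+g^{-1}(\Delta)$.
\end{rem}

{\it Discussion:} In both bounds the offline algorithm empties its battery by time $s$, which an online algorithm cannot risk. Even so, it is left with about $1/(2s)$ of the packet, and sending this remainder costs it either time or energy. That cost is the origin of the constant $\kappa$.

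\section{Upper Bounds on the Competitive Ratio}
Let $\hat T(t)\in(0,\infty]$ be the optimal offline time for the arrivals in $[0,t]$, which can be computed as in \cite{YU}. It is a right-continuous, nonincreasing step function. It is never less than $\TO$, and it equals $\TO$ from some time before $\TO$ onwards. An online algorithm can therefore recognize $\TO$ as the first time at which $\hat T(t)\le t$.

Both of our algorithms end with the same \emph{closing step}: at time $\TO$ they send the remaining data at the largest constant rate that the battery supports. This step takes time at most $d$ whenever
\begin{equation}\label{eq:close}
w(\TO)+G(1-b(\TO),d)\le\delta(\TO).
\end{equation}
Silence followed by the closing step is already $2$-competitive, much like the waiting algorithms of \cite{ZZN,RMA}. The improvement comes from what is sent before $\TO$.

\subsection{Given initial energy}
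{\bf Head-Start Algorithm:} The parameters are a small $\eta\ge0$ and a large $N$, with $h(0)\le(N+2)^{-2}$. Here $h$ is given by (\ref{eq:h}), and $h=0$ if $\eta=0$. Let $u$ be the first time $t\ge N$ at which $\hat T(t)\le t^{3/2}$. Until the closing step, transmit at rate $h(t)+p(t)$, where
\[
p(t)=\begin{cases}1/(u+2),&u\le t<u+1,\\ v(t):=1/(2\hat T(t)),&\text{otherwise.}\end{cases}
\]
We call $h$ the head start, $v$ the trickle, and the interval $[u,u+1)$ the burst.

\begin{thm}\label{thm:ub}
Fix $0<C<(24\kappa)^{1/3}$, and let $\eta=C\eps^{1/3}$ and $N=\eps^{-1/8}$. As $\eps\to0$, the head-start algorithm has competitive ratio at most $2-(1-o(1))\eta$ on inputs with $E_0\ge1+\eps$. Hence $r(\eps)=2-(1+o(1))(24\kappa\eps)^{1/3}$.
\end{thm}

For the proof, assume $E_0\ge1$ and write $T=\TO$. Before $T$, the trickle is nondecreasing and satisfies $v\le1/(2T)$ and $v\le p$.

We first check energy neutrality. For $t\le T$ we have $b(t)\le\frac12+\frac\eta2+\frac1N$. Moreover, $\omega(h+p)\le\frac12\omega(2h)+\frac12\omega(2p)$, and
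\[
\int_0^t\omega(2v)\le t\,\omega(1/\hat T(t))\le g(\hat T(t))\le\delta(t),
\]
with $g(\infty)=0$. Thus $b(t)+w(t)\le\frac12+\frac12\delta(t)+O(\eta+1/N)\le E(t)$.

We treat short and long offline times separately. Below, $b$ and $w$ without an argument are the values at time $T$.

\begin{lemma}\label{lem:short}
If $T\le N+1$, then $\TA\le(2-\Omega(N^{-2}))T$.
\end{lemma}
\begin{pf}
Let $L=g^{-1}(\delta(T))\le T$. By the assumption on $h(0)$, every rate used before $T$ is at most $1/T$. So $w\le bg(T)\le bg(L)$, and (\ref{eq:close}) holds with $d=(1-b)L$. Put
\[
y_0=\frac1{32(N+1)},\qquad\xi=\frac{y_0^2}2,\qquad t'=(1-\xi)T.
\]
It suffices to show that $L\le T/2$ or $b\ge\xi/6$. Let $y$ be the data that $O$ sends after $t'$.

Case 1: $y\ge y_0$. Since $\omega(R)/R^2$ increases,
\[
\delta(T)\ge\xi T\,\omega\Big(\frac2{y_0T}\Big)\ge\frac{\xi T}{y_0^2}\,\omega\Big(\frac2T\Big)=g(T/2).
\]
So $L\le T/2$.

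Case 2: $y<y_0$. Let $R_O,b_O,w_O$ refer to $O$, and let $k=2/(1-y)\le3$. Consider the policy that uses rate $R_O(t)/2$ at time $kt$, for $0\le t\le t'$. It sends the whole packet. By time $kt$ it has used energy at most
\[
\frac{b_O(t)+w_O(t)/2}{1-y}.
\]
We claim that this is at most $E(t)$. If the numerator is at most $1-y$, the claim follows from $E_0\ge1$. Otherwise $w_O(t)\ge\frac12$ or $b_O(t)\ge\frac12$, and by (\ref{eq:G}) both imply $w_O(t)\ge4y_0$. Then $yb_O(t)\le(\frac12-y)w_O(t)$, which says that the fraction is at most $b_O(t)+w_O(t)\le E(t)$.

The policy thus needs only the arrivals in $[0,t']$, and so $\hat T(t')\le3T$. Hence $v\ge1/(6T)$ on $[t',T]$, and $b\ge\xi/6$.
\end{pf}

If $T>N+1$, then $\hat T(t)=T$ just before $T$, and therefore $N\le u<T\le u^{3/2}$.

\begin{lemma}\label{lem:long}
Let $T>N+1$ and $\zeta=\eta+u^{-1/2}$. Suppose that $J\le\lambda v(0)$ for some $\lambda\in[0,1)$, and that $\zeta$ is sufficiently small in terms of $\lambda$. Then, with absolute implied constants,
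\[
\frac{\TA}T\le2-(1-O(\zeta))\Big(2H(T)+\frac\kappa T\Big)+O(\eta^{3/2}).
\]
\end{lemma}
\begin{pf}
Let $\beta=\min\{1,T-u\}$ be the length of the burst before $T$, and let $Z=\beta/(u+2)$. Let $V\le\frac12$ be the integral of $v$ over the rest of $[0,T]$. With $H=H(T)\le\eta/2$, we have $b=H+V+Z$. Define
\[
\Lambda=2b-b^2-2Tw,\qquad X=\frac{\delta(T)}{g(T)}-1\ge0.
\]
Here $\Lambda$ measures the progress of the algorithm net of its waste, and $X$ measures the surplus beyond the least possible.

\emph{Step 1: a bound on $\Lambda$.} All rates are $O(\zeta)$, so $2w\le(1+O(\zeta))\int_0^T(h+p)^2$. We bound the three terms of the square. Since $V\ge(T-1)v(0)$,
\[
T\int_0^Th^2\le TJ\le(\lambda+O(\zeta))V.
\]
As $h$ is nonincreasing and $v$ is nondecreasing, Chebyshev's integral inequality gives $T\int_0^Thv\le H\int_0^Tv\le H(V+Z)$. The burst adds at most $Th(u)/u\le\sqrt u\,h(u)=O(\eta^{3/2})$. So
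\[
2T\int_0^Thp\le\eta b+O(\eta^{3/2}).
\]
For the last term put $m=\max\{0,T-u-1\}$. After the burst $v\ge1/(2u^{3/2})$, so $m\le2u^{3/2}V$. Hence
\begin{align*}
T\int_0^Tp^2&\le\frac V2+\frac{ZT}{u+2}\le\frac V2+Z+\frac m{u^2}\\
&\le\frac V2+Z+2\zeta V.
\end{align*}
Also $b^2\le V^2+2b(H+Z)\le V/2+O(\zeta)b$. Altogether,
\begin{align}
\Lambda&\ge2H+Z+(1-\lambda)V-O(\zeta)b-O(\eta^{3/2})\nonumber\\
&\ge(1-O(\zeta))(2H+Z)-O(\eta^{3/2}).\label{eq:lead}
\end{align}

\emph{Step 2: a short burst forces a large surplus.} We show that
\begin{equation}\label{eq:ZX}
Z+X\ge(1-O(\zeta))\kappa/T.
\end{equation}
If $\beta=1$, this follows from $Z\ge1/(T+1)$. So let $\beta<1$, in which case $u=T-\beta>N$.

For $t\in[N,u)$ we have $\delta(t)<g(t^{3/2})$. Indeed, the constant rate $t^{-3/2}$ uses at most one unit of energy by time $t$, because $s_0(t^{3/2})\ge t^{3/2}-\frac12\ge t$. If $\delta(t)\ge g(t^{3/2})$ held, this policy would be feasible and would give $\hat T(t)\le t^{3/2}$, contrary to the choice of $u$. It follows that $\delta(u^-)\le g(u^{3/2})=O(\zeta/T)$.

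Let $Y/T$ be the data that $O$ sends after $u$. Energy neutrality at $u$ gives
\[
\frac YT\ge G\Big(1-\frac YT,u\Big)-\delta(u^-)\ge\frac{1-2Y/T}{2T}-O(\zeta/T),
\]
and so $Y\ge\frac12-O(\zeta)$. Since $\omega''\ge1$ and $R_O$ has mean $1/T$,
\[
\delta(T)-g(T)\ge\frac12\int_0^T\Big(R_O-\frac1T\Big)^2\ge\frac{(Y-\beta)^2}{2\beta T^2}.
\]
The last step is the Cauchy--Schwarz inequality on $[u,T]$. Therefore
\[
T(Z+X)\ge(1-O(\zeta))\Big(\beta+\frac{(Y-\beta)^2}\beta\Big).
\]
The last bracket equals $2\beta+Y^2/\beta-2Y\ge2\kappa Y$, which proves (\ref{eq:ZX}).

\emph{Step 3: the closing step.} Since $-dg'(d)/g(d)=1+O(1/d)$, for $0\le\gamma=O(\zeta)$ we have
\[
g((1-\gamma)T)\le\big(1+(1+O(\zeta))\gamma\big)g(T).
\]
By (\ref{eq:G}), including $1\le2Tg(T)$, this gives
\[
w+G(1-b,(1-\gamma)T)\le\big(1-\Lambda+(1+O(\zeta))\gamma\big)g(T).
\]
So (\ref{eq:close}) holds with $d=(1-\gamma)T$ if $(1+O(\zeta))\gamma\le\Lambda+X$. By (\ref{eq:lead}) and (\ref{eq:ZX}) we may take $\gamma=(1-O(\zeta))(2H+\kappa/T)-O(\eta^{3/2})$. This value is $O(\zeta)$, and it is positive by (\ref{eq:H}).
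\end{pf}

\noindent{\itshape Proof of Theorem \ref{thm:ub}: }
The parameters are admissible for small $\eps$, since $h(0)=O(\eps^{2/3})$ and $N^{-2}=\eps^{1/4}$. Lemma \ref{lem:short} covers $T\le N+1$, since $\eta=o(N^{-2})$.

For $T>N+1$, note that $v(0)\ge1/(2T_\eps)\sim\eps$, while $J=C^3\eps/(24\kappa)$. So $J\le\lambda v(0)$ for a fixed $\lambda<1$ and all small $\eps$. Also $\zeta=O(\eps^{1/16})$ uniformly over inputs. Lemma \ref{lem:long} and (\ref{eq:H}) now give $\TA/T\le2-(1-o(1))\eta$. The formula for $r(\eps)$ follows from Theorem \ref{thm:lb} on letting $C$ approach $(24\kappa)^{1/3}$.\hfill$\blacksquare$

\smallskip
Since $r(\eps)$ is nonincreasing, it follows that $r(\eps)<2$ for every $\eps>0$. Without the head start, no assumption on $E_0$ is needed.

\begin{cor}\label{cor:univ}
There is a deterministic online algorithm that is $2$-competitive on all inputs and satisfies, as $\TO\to\infty$,
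\[
\TA\le2\TO-\kappa+O(\TO^{-1/3})\le\Psi(\TO)+O(\TO^{-1/3}).
\]
\end{cor}
\begin{pf}
Take $\eta=0$ and a large constant $N$, and run the head-start algorithm on the cumulative energy $\max\{E(t),1\}$. It is silent while $E(t)\le1$, so it is feasible for the true input. The modified input has offline time $T\le\TO$. Lemmas \ref{lem:short} and \ref{lem:long}, with $\lambda=0$, give $\TA\le2T$, which suffices if $T\le\TO-1$. Otherwise apply Lemma \ref{lem:long}, noting that $u\ge T^{2/3}$. The second inequality is Lemma \ref{lem:exp}.
\end{pf}

\subsection{Given spectral efficiency}
{\bf On-Off Algorithm:} Given $T\ge1$, let $D=\Psi(T)$ and $\theta=1.05$. At a time $t<\min\{T,\TO\}$, transmit at rate
\[
q(t)=\frac{1-b(t)}{D-t}
\]
if $\theta w(t)<\delta(t)$, and stay silent otherwise. If $T<\TO$, stay silent on $[T,\TO)$. At time $\TO$, perform the closing step.

The rate $q(t)$ is the one that would finish exactly at $D$, as in the Optimal Available rule of speed scaling \cite{YDS}. It is constant while the transmitter is on, and increases while it is off. There is at most one switch strictly between consecutive arrivals. Energy neutrality holds because $b\le1$ and $w\le\delta$ once transmission has begun.

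\begin{thm}\label{thm:ubT}
For $T\ge1$, the on-off algorithm finishes by $\Psi(T)$ on every input with $\TO\le T$, and it is $22$-competitive on all inputs. Hence $\tilde r(T)=\Psi(T)/T$ for $T\ge1$.
\end{thm}

The condition $T\ge1$ is used only in the following inequality.

\begin{lemma}\label{lem:num}
Let $T\ge1$ and $s_0<s<T$, let $a,y,\rho$ be as in (\ref{eq:two}), and let $q=1/(D-s)$. Then
\[
(1+\theta\omega(q))(e^{-a}-e^{-\rho})\le\rho-a.
\]
\end{lemma}
\begin{pf}
Put $\tau=T-s$ and
\[
\ell(T,\tau)=(T-\tau)\,\omega\Big(\frac1{\tau+s_0(T)}\Big).
\]
As $D\ge T+s_0$, we have $s\,\omega(q)\le\ell(T,\tau)$. Since $e^a=1+1/s$ and $z/(1-e^{-z})\ge1+z/2$ for $z>0$, it suffices to prove
\begin{equation}\label{eq:num}
\theta\,\ell(T,\tau)\le1+\tfrac12(s+1)(\rho-a).
\end{equation}

Clearly $\ell$ decreases in $\tau$. For $\tau\le\frac14$ it also decreases in $T\ge1$. To see this, note that $s_0'(T)=(2T\sinh\frac1{2T})^{-2}>0.9$. Thus $\tau+s_0\le T+\frac14\le2(T-\tau)s_0'$, so $(T-\tau)/(\tau+s_0)^2$ decreases in $T$. The claim follows because $\omega(R)/R^2$ increases in $R$.

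Direct evaluation gives $\ell(\frac32,0)<0.95$ and $\ell(1,\frac14)<0.85$. So the left side of (\ref{eq:num}) is below $1$ if $T\ge\frac32$ or $\tau\ge\frac14$. In the remaining case $\frac34<s<\frac32$. Both
\[
(s+1)y=\int_0^1\frac{(s+1)z}{s+z}\,dz,\quad(s+1)a=\int_0^1\frac{s+1}{s+z}\,dz
\]
decrease in $s$, so $(s+1)y>0.58$ and $(s+1)a<1.49$. The right side of (\ref{eq:num}) therefore exceeds $0.255+0.29/\tau$. The table below completes the check. In each row $\ell(1,\cdot)$ is evaluated at the left endpoint, and the last column at the right endpoint.
\[
\begin{array}{c|c|c|c}
\tau&\ell\le&\theta\ell\le&0.255+0.29/\tau\ge\\\hline
(0,0.1]&2.86&3.01&3.15\\
{[0.1,0.15]}&1.69&1.78&2.18\\
{[0.15,0.25]}&1.33&1.40&1.41
\end{array}
\]
\end{pf}

\noindent{\itshape Proof of Theorem \ref{thm:ubT}: }
On every input,
\[
\delta(\TO)-w(\TO)\ge(1-1/\theta)\,g(\TO)\ge g(21\TO).
\]
So (\ref{eq:close}) gives $\TA\le22\TO$.

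Now let $\TO\le T$. Let $u$ be the end of the last silent interval in $[0,\TO]$, with $u=0$ if there is none. Put $q=q(u)=q(\TO)$ and $s=D-1/q$. Then
\[
b(u)=1-q(D-u)=q(u-s).
\]
Thus $s\le u$, and the algorithm has sent as much as if it had started at $s$ and never paused. Every rate used so far is at most $q$. Hence $w(u)\le(u-s)\omega(q)$, and continuing at rate $q$ until $D$ would make the total waste at most $\omega(q)/q=g(D-s)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\delta(\TO)\ge g(D-s).
\end{equation}

If $s\le s_0$, then $D-s\ge T\ge\TO$, and (\ref{eq:goal}) holds. Let $s>s_0$. Then $u>0$ and the transmitter is silent just before $u$, so
\begin{equation}\label{eq:off}
\delta(u^-)\le\theta w(u)\le\theta\omega(q)(u-s).
\end{equation}
This rules out $s=T$, which would give $u=\TO=T$ and $\delta(\TO^-)\le0$. So $s_0<s<T$. Put $\Delta=\Delta_T(s)$. The definition of $\Psi$ gives $g(D-s)\le\Delta$, and it remains to show that $\delta(\TO)\ge\Delta$.

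Extend $O$ by silence to $[0,T]$, and let it spend energy $U_1$ before $u$ and $U_2$ after $u$. Concavity of the logarithm gives $R\le z+e^{-z}(f(R)-f(z))$ for all $R,z\ge0$. Apply this to $R_O$, with $z=a$ on $[0,u]$ and $z=\rho$ on $[u,T]$, and integrate:
\begin{align*}
1\le{}&ua+(T-u)\rho+e^{-a}\big(U_1-uf(a)\big)\\
&+e^{-\rho}\big(U_2-(T-u)f(\rho)\big).
\end{align*}
Substitute $sa+(T-s)\rho=1$, $sf(a)=1$ and $(T-s)f(\rho)=\Delta$. With $\beta=u-s$, the inequality becomes
\begin{multline*}
e^{-\rho}(U_1+U_2-1-\Delta)\\
\ge\beta(\rho-a)-(e^{-a}-e^{-\rho})(U_1-1+\beta).
\end{multline*}
By energy neutrality and (\ref{eq:off}), $U_1-1+\beta\le\beta(1+\theta\omega(q))$. Lemma \ref{lem:num} then shows that the right side is nonnegative. So $\delta(\TO)\ge U_1+U_2-1\ge\Delta$, as required. The value of $\tilde r(T)$ follows from Theorem \ref{thm:lbT}.\hfill$\blacksquare$

\smallskip
{\it Discussion:} The lazy algorithm spreads the initial surplus over a time of order $1/\eps$, so as to be optimal if nothing arrives. A ratio near $2$ does not require this. Sending at half that rate frees half of the surplus, and the head-start algorithm spends almost all of the freed half within a time of order $\eps^{-1/3}$, where a second arrival is most dangerous. The upper bounds also bear on the remark in \cite{Vaze} that longer arrival sequences seemed to add little to the lower bound. One arrival after time $0$ already determines $\tilde r(T)$ for $T\ge1$, as well as the leading term of $2-r(\eps)$.

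\section{Examples}
Numerical evaluation of (\ref{eq:Psi}) gives the following rounded values of the optimal ratio.
\[
\begin{array}{l|ccc}
\text{bits per channel use}&0.5&1&1.44\\\hline
T&2.89&1.44&1\\
\tilde r(T)&1.87&1.75&1.66
\end{array}
\]
By Lemma \ref{lem:exp}, $\tilde r(T)\to2$ as $T\to\infty$. This recovers the lower bound of \cite{ZZN}, for randomized algorithms as well.

The bound $1.38$ of \cite{Vaze} uses initial energy $2$ and $B=2.8$ bits, that is, $\eps=0.03049\ldots$ and $T_\eps<16.73$. Its second arrival is at normalized time about $0.52$. The proof of Theorem \ref{thm:lb} suggests a later arrival, and this already gives $r(\eps)\ge1.47$ for the same $\eps$. Indeed, an arrival of size $0.502$ at time $1$ lets $O$ finish by time $1.292$, by emptying its battery and then using rate $1$. If a $1.47$-competitive algorithm sends expected data $x$ by time $1$, then $\sg_\infty$ and this input respectively require
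\begin{align*}
G(x,1)+G(1-x,23.6)&\le\eps,\\
G(x,1)+G(1-x,0.9)&\le\eps+0.502.
\end{align*}
The first left side increases on $[0.18,1]$ and exceeds $0.031$ at $x=0.18$. The second decreases on $[0,0.18]$ and exceeds $0.535$ at $x=0.18$. So no $x$ satisfies both.

\section{Gaussian Multiple-Access Channel}
In the uncoordinated two-user model of \cite{Vaze}, a user with power $P$ obtains rate $\frac12\ln(1+2P)$. Each user is compared with its own offline optimum for this rate function. The substitution $t'=t/2$, $P'=2P$ preserves energy and data, and turns this rate function into $\ln(1+P')$. It maps online algorithms to online algorithms and halves all transmission times.

Against this benchmark, each user therefore has the optimal ratio $r(\eps)$ for initial energy at least $1+\eps$. For a given offline time $T\ge2$, its optimal ratio is $\tilde r(T/2)=2\Psi(T/2)/T$. The difference between the bounds $1.38$ and $1.356$ in \cite{Vaze} thus reflects the choice of arrival time, and not a difference between the two problems.

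\section{Conclusions}
For the Gaussian channel with an unlimited battery, the competitive ratio $2$ is forced only when the guaranteed initial surplus and the offline spectral efficiency both vanish. A small initial surplus $\eps$ lowers the optimal ratio by $(1+o(1))(24(\sqrt2-1)\eps)^{1/3}$. At a given offline time $T\ge1$, the best ratio among algorithms that remain competitive on all inputs is exactly $\Psi(T)/T$. The lazy rule attains neither bound. We have not determined $r(\eps)$ at a fixed $\eps$. For $T<1$, we have shown only that $\Psi(T)/T$ is a lower bound.

\end{document}
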